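# How Many Separable Underestimators Does a Quadratic Polynomial Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of separable underestimators that are needed to reproduce a quadratic polynomial on a box up to an error $\varepsilon$. This number grows at most polynomially in $1/\varepsilon$, and we ask how its exponent depends on the degree of the underestimators. We show that replacing degree two by any larger fixed degree reduces the exponent by a factor of at most two. If the degree may grow with $1/\varepsilon$, the exponent can drop to the order of its square root. For every square $n\ge4$ we construct a quadratic form in $n$ variables that needs $\Omega(\varepsilon^{-(\sqrt n-1)^2/2})$ underestimators of any fixed degree, but only $O(\varepsilon^{-\sqrt n})$ of degree $O(\varepsilon^{-1/2})$. These underestimators are built from Cantor sets. The saving is best possible up to an additive constant in the exponent: if a quadratic polynomial has exponent $e$ for degree two, then arbitrary separable underestimators cannot achieve an exponent below $\sqrt{2e}-3$. The same quadratic forms yield a corresponding gap for exact representations over integer variables.

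**Keywords** Polynomial Optimization · Separable Underestimators · Tropical Rank · Cantor Sets

## 1 Introduction

Algorithms for non-convex mixed-integer optimization replace difficult functions by tractable underestimators. Usually these are convex. An alternative is to use separable functions $g(x)=\sum_{i=1}^n g_i(x_i)$, which can be optimized over a box one variable at a time, with or without integrality constraints. Buchheim and Traversi [4] used them in binary quadratic programming, and Buchheim and D'Ambrosio [3] developed a branch-and-bound algorithm for polynomials on this basis. Recently, Zha et al. [15] studied an arithmetic that constructs separable estimators for more general functions.

In [3], the degree of the underestimators is fixed in advance, and it equals two for a quadratic polynomial. The authors observe that a larger degree improves the optimal underestimator of $x_1^2x_2^2$, but not that of $x_1x_2$. Whatever its degree, a single underestimator is in general tight only on a small part of the box. It is thus natural to ask how many of them are needed to be tight everywhere, and whether the degree matters for this number.

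More formally, let $f$ be a polynomial and $k\ge2$. A *piece* of degree $k$ is a separable polynomial $g$ of degree at most $k$, together with a box $[l,u]\subseteq[-1,1]^n$ on which $g\le f$. For $k=\infty$, we allow arbitrary real functions $g_i$. Given $\varepsilon\in(0,1]$, the *tight set* of the piece is
$$S=\{x\in[l,u] : f(x)-g(x)\le\varepsilon\}.$$
We denote by $N_k(f,\varepsilon)$ the smallest number of pieces of degree $k$ whose tight sets cover $[-1,1]^n$, and define the exponent
$$e_k(f):=\limsup_{\varepsilon\to0}\frac{\log N_k(f,\varepsilon)}{\log(1/\varepsilon)} .$$
Sub-boxes are admitted so that our lower bounds also apply to underestimators obtained by branching. Our upper bounds do not need them, as they use underestimators that are valid on all of $\mathbb R^n$.

Related quantities appear in several areas. Maxima of separable functions are the tropical low-rank tensors used by Akian et al. [1] in optimal control. For matrices, the least number of terms is known as the Barvinok rank [5]. Göß et al. [9] relax non-linear constraints by families of separable quadratic underestimators. Gaubert et al. [8] showed that the number of quadratic pieces with a common Hessian $-cI$ has order $\varepsilon^{-n/2}$ when $f+\frac c2\|x\|^2$ is smooth and strongly convex. Finally, separable underestimators are the dual solutions of multi-marginal optimal transport problems. In that setting, Pass [11] bounded the dimension of the set on which they can touch $f$, and Nenna and Pegon [10] made this bound quantitative. To the best of our knowledge, the influence of the degree on the number of pieces has not been investigated.

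In this paper we study this influence for quadratic $f$, where one might expect quadratic pieces to be sufficient. For every such $f$ and every finite $k\ge2$ we prove
$$\tfrac12e_2(f)\le e_k(f)\le e_2(f)\qquad\text{and}\qquad e_\infty(f)\ge\sqrt{2e_2(f)}-3 .$$
Our main result is that the square root really occurs. For every $m\ge2$, we construct a quadratic form in $n=m^2$ variables with
$$e_k(f)\ge\tfrac12(m-1)^2\ \text{ for all finite }k,\qquad m-1\le e_\infty(f)\le m .$$
For $n=100$, the exponent thus falls from at least $40.5$ to at most $10$. In particular, $e_k(f)$ need not converge to $e_\infty(f)$. The reason is that a separable underestimator can touch a quadratic form on a fractal set of dimension about $n-2\sqrt n$, even when smooth ones can touch it only in dimension below $2\sqrt n$ inside the box.

Section 2 contains the bounds that hold for all quadratic polynomials. In Section 3 we present the construction, first for continuous and then for integer variables. Section 4 closes with some open questions.

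## 2 Covering a Quadratic Polynomial by Separable Underestimators

Adding a separable quadratic polynomial to $f$ does not change $N_k$. We may thus assume $f(x)=x^\top Qx$ with $Q$ symmetric, and we may change the diagonal of $Q$ freely. For $I,J\subseteq[n]:=\{1,\dots,n\}$, we write $Q_{IJ}$ for the corresponding submatrix and $Q_I:=Q_{II}$. Vectors in $\mathbb R^I$ are extended by zeros when necessary, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, but not on $\varepsilon$, $k$, or the pieces.

### 2.1 Optimizing with a Cover

A cover reduces optimization problems involving $f$ to separable ones.

**Lemma 1** *Suppose that the tight sets of the pieces $(g^j,[l^j,u^j])$, $j=1,\dots,N$, cover $[-1,1]^n$. Let $s$ be a separable polynomial, let $\Omega\subseteq[-1,1]^n$ be a product of non-empty compact sets, and put*
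$$w:=\min_j\ \inf\{s(x)-g^j(x) : x\in\Omega\cap[l^j,u^j]\}.$$
*Then $w-\varepsilon\le\min_\Omega(s-f)\le w$.*

*Proof* We have $s-f\le s-g^j$ on $[l^j,u^j]$, and $s-g^j\le s-f+\varepsilon$ on the tight set of the $j$-th piece. One of these tight sets contains a minimizer of $s-f$ over $\Omega$. □

Computing $w$ amounts to solving $nN$ univariate problems. The same cover serves for every $s$ and for every choice of continuous or discrete domains.

### 2.2 Global Underestimators of Degree Two

The usual way to obtain quadratic pieces is to make $Q$ positive semidefinite by changing its diagonal. We need a version in which only a principal submatrix is treated in this way.

**Lemma 2** *Let $R\subseteq[n]$, and let $\Delta$ be a diagonal matrix such that $H:=Q_R+\Delta$ is positive semidefinite of rank $q$. Then*
$$N_2(f,\varepsilon)\le C\varepsilon^{-(n-|R|)-q/2}.$$

*Proof* Let $T=[n]\setminus R$ and let $\gamma$ be the spectral norm of $Q$. Obtain $\tilde Q$ from $Q$ by adding $\Delta+\varepsilon I$ to the block $Q_R$ and $(\gamma+\gamma^2/\varepsilon)I$ to the block $Q_T$. As $|2v_T^\top Q_{TR}v_R|\le\varepsilon\|v_R\|^2+\gamma^2\|v_T\|^2/\varepsilon$, we have
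$$0\le v^\top\tilde Qv\le v_R^\top Hv_R+2\varepsilon\|v_R\|^2+C\|v_T\|^2/\varepsilon$$
for all $v\in\mathbb R^n$. Hence, for every $y$, the function $g^y(x):=f(x)-(x-y)^\top\tilde Q(x-y)$ is a global separable underestimator of degree at most two.

Partition $[-1,1]^n$ into at most $C\varepsilon^{-|T|-q/2}$ sets on which $x_T$ varies by at most $\varepsilon$ and $H^{1/2}x_R$ by at most $\sqrt\varepsilon$. If $y$ belongs to such a set, then $f-g^y\le C\varepsilon$ on that set. Rescaling $\varepsilon$ gives the result. □

This suggests the parameter
$$r:=n-\max\{\dim\ker(Q_R+\Delta) : R\subseteq[n],\ \Delta\text{ diagonal},\ Q_R+\Delta\succeq0\}. \tag{1}$$
With the restriction $R=[n]$, it would be the classical minimum rank of factor analysis; see, e.g., [13].

### 2.3 Underestimators of Bounded Degree

If $g$ is separable, then half the Hessian of $f-g$ differs from $Q$ only on the diagonal. The next lemma sorts all such matrices into finitely many classes, without any bound on the diagonal entries.

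**Lemma 3** *There exist $\theta>0$ and a finite set $\Theta\subset\mathbb R$ with the following property. Let $\emptyset\ne R\subseteq[n]$, and let $\Pi\subseteq\mathbb R^R$ be a product of closures of components of $\mathbb R\setminus\Theta$. Then one of the following holds.*

*(a) There is a unit vector $z\in\mathbb R^R$ with $z^\top(Q_R+\operatorname{Diag}\delta)z\le-\theta$ for all $\delta\in\Pi$.*

*(b) There is a subspace $E\subseteq\mathbb R^R$ of codimension at most $n-r$ with $v^\top(Q_R+\operatorname{Diag}\delta)v\ge\theta\|v\|^2$ for all $v\in E$ and $\delta\in\Pi$.*

*Proof* Fix $R$ and $\delta^*\in[-\infty,\infty]^R$. We first show that (a) or (b) holds, for some $\theta>0$, on the finite points of a neighborhood of $\delta^*$.

If $\delta_i^*=-\infty$ for some $i$, then (a) holds with the $i$-th unit vector. Otherwise let $T=\{i:\delta_i^*=\infty\}$, $W=R\setminus T$, and $H=Q_W+\operatorname{Diag}\delta_W^*$. If $H\not\succeq0$, then (a) holds with an eigenvector of $H$.

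If $H\succeq0$, let $E=\mathbb R^T\oplus\operatorname{range}H$. Its codimension is $\dim\ker H\le n-r$. As $H$ is positive definite on its range, $Q_R+\operatorname{Diag}\delta$ is positive definite on $E$ when $\delta_W=\delta_W^*$ and all entries of $\delta_T$ equal a large number. It remains so, uniformly, if these entries increase and $\delta_W$ is perturbed slightly. This gives (b).

The space $[-\infty,\infty]^R$ is compact in the metric $\max_i|\arctan\delta_i-\arctan\delta_i'|$. For each $R$, choose a finite cover by the above neighborhoods, and let $\theta$ be the smallest constant that occurs. By Lebesgue's number lemma, we can choose $\Theta$ so fine that each $\Pi$ lies in one of these neighborhoods. □

**Theorem 1** *Let $f$ be quadratic and let $r$ be given by (1). For all finite $k\ge2$ and all $\varepsilon\in(0,1]$,*
$$c\,(k^2\varepsilon)^{-r/2}\le N_k(f,\varepsilon)\le N_2(f,\varepsilon)\le C\varepsilon^{-r}.$$
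*In particular, $\frac12e_2(f)\le e_k(f)\le e_2(f)$. If the maximum in (1) is attained with $R=[n]$, then $e_k(f)=r/2$ for all finite $k\ge2$.*

*Proof* For an optimal pair $(R,\Delta)$ in (1) we have $r=n-|R|+q$ in the notation of Lemma 2, so that lemma gives the upper bounds. For the lower bound we may assume $k^2\varepsilon\le1$. Put $h:=2\sqrt{\varepsilon/\theta}$. It suffices to show that the tight set $S$ of each piece $(g,[l,u])$ has volume at most $C(kh)^r$.

Let $F=f-g$ and $\delta_i=-\frac12g_i''$, so that $\frac12\nabla^2F(x)=Q+\operatorname{Diag}(\delta_i(x_i))$. The *breakpoints* of the $i$-th variable are $l_i$, $u_i$ and, unless $\delta_i$ is constant, the points of $[l_i,u_i]$ at which $\delta_i$ takes a value in $\Theta$. There are at most $Ck$ of them.

For $R\subseteq[n]$, let $S_R$ consist of those $x\in S$ for which $x_i$ has distance more than $h$ from all its breakpoints exactly when $i\in R$. On $S_R$, the variables outside $R$ range over a set of measure at most $C(kh)^{n-|R|}$. If $p:=|R|-(n-r)\le0$, this already yields $\operatorname{vol}S_R\le C(kh)^r$. Otherwise, fix the variables outside $R$. It remains to show that the resulting slice $S'\subseteq\mathbb R^R$ of $S_R$ has volume at most $C(kh)^p$.

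The breakpoints divide $\prod_{i\in R}[l_i,u_i]$ into cells, and $S'$ is contained in their interiors. On each cell, the vector $(\delta_i(x_i))_{i\in R}$ stays in one of the finitely many sets $\Pi$ of Lemma 3. Suppose that $x\in S'$ lies in a cell for which (a) holds. Then $x\pm hz$ lie in the same cell, and
$$F(x+hz)+F(x-hz)\le2F(x)-2\theta h^2\le-6\varepsilon ,$$
contradicting $F\ge0$.

Now fix a set $\Pi$ satisfying (b), and shrink its subspace $E$ to dimension $p$. If $x,y\in S'$ lie in a common cell belonging to $\Pi$ and $y-x\in E$, then
$$0\le2F\big(\tfrac{x+y}2\big)\le F(x)+F(y)-\tfrac\theta2\|y-x\|^2 ,$$
so that $\|y-x\|\le h$. A translate of $E$ meets the interiors of at most $Ck^p$ cells, since $Ck$ hyperplanes cut $\mathbb R^p$ into $O(k^p)$ regions. Hence the part of $S'$ in cells belonging to $\Pi$ meets each translate of $E$ in a set of $p$-dimensional measure at most $C(kh)^p$. Integrating over a bounded part of $E^\perp$ and summing over $\Pi$ completes the proof. □

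### 2.4 Underestimators of Arbitrary Degree

The lower bound of Theorem 1 becomes void when $k$ reaches $\varepsilon^{-1/2}$. We next derive a bound that does not depend on $k$. Assume that $f$ is not separable.

Choose disjoint sets $A,B\subseteq[n]$ of maximum common size $\rho$ such that $Q_{AB}$ is non-singular. Let $U=[n]\setminus(A\cup B)$ and
$$M:=Q_{UB}\,Q_{AB}^{-1}\,Q_{AU}.$$
For distinct $i,j\in U$, the submatrix of $Q$ with rows $A\cup\{i\}$ and columns $B\cup\{j\}$ is singular. Its Schur complement $Q_{ij}-M_{ij}$ therefore vanishes. Thus $M$ is symmetric of rank at most $\rho$, and after changing the diagonal of $Q$ we may assume $Q_U=M$.

Call $I\subseteq U$ *non-convex* if $M_I\not\succeq0$, and let $\nu$ be the maximum number of pairwise disjoint non-convex sets. The proof of the next lemma uses the exchange of coordinates known as $c$-monotonicity in optimal transport, in the manner of Pass [11]; see also [10].

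**Lemma 4** *We have $N_\infty(f,\varepsilon)\ge c\,\varepsilon^{-(\rho+\nu)/2}$.*

*Proof* For $J\subseteq[n]$, define $\chi_J(v)=\sum_{i\in J,\,j\notin J}Q_{ij}v_iv_j$. Let $x,y$ belong to the tight set of a piece $(g,[l,u])$, and let $x',y'\in[l,u]$ arise from them by exchanging the coordinates in $J$. Since $g(x)+g(y)=g(x')+g(y')\le f(x')+f(y')$, we obtain
$$2\chi_J(y-x)=f(x)+f(y)-f(x')-f(y')\le2\varepsilon . \tag{2}$$

Choose disjoint non-convex sets $I_1,\dots,I_\nu$ and vectors $z_a\in\mathbb R^{I_a}$ with $z_a^\top Mz_a<0$. Let $E$ be the $(\rho+\nu)$-dimensional space of all $v$ with
$$v_A=s,\qquad v_U=\sum_{a=1}^\nu t_az_a,\qquad v_B=Q_{AB}^{-1}(s-Q_{AU}v_U),$$
where $s\in\mathbb R^A$ and $t\in\mathbb R^\nu$. For such $v$ we have $\chi_A(v)=\|s\|^2$. If $s=0$, then $(Qv)_U=Q_{UB}v_B+Mv_U=0$, and hence
$$\chi_{I_a}(v)=v_{I_a}^\top(Qv)_{I_a}-t_a^2\,z_a^\top Mz_a=-t_a^2\,z_a^\top Mz_a .$$
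So $\max_J\chi_J(v)>0$ for every non-zero $v\in E$. By homogeneity and compactness, $\max_J\chi_J(v)\ge c\|v\|^2$ on $E$.

By (2), every tight set thus meets $E$ in a set of diameter at most $C\sqrt\varepsilon$. At least $c\,\varepsilon^{-(\rho+\nu)/2}$ such sets are needed to cover $E\cap[-1,1]^n$. □

While this lower bound involves the sum of $\rho$ and $\nu$, their product gives an upper bound.

**Lemma 5** *We have $2e_2(f)\le(\rho+1)(\nu+5)$.*

*Proof* Let $\operatorname{rk}I$ denote the rank of the columns of $M$ indexed by $I\subseteq U$. If $I'\subseteq I$ and $\operatorname{rk}I'=\operatorname{rk}I$, then every vector in $\mathbb R^I$ differs from a vector in $\mathbb R^{I'}$ by an element of $\ker M$. In this case, $I$ is non-convex if and only if $I'$ is.

Choose $W\subseteq U$ maximizing $|W|-(\nu+1)\operatorname{rk}W$. Comparing $W$ with $U$ gives
$$|U\setminus W|\le(\nu+1)(\rho-\operatorname{rk}W). \tag{3}$$
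Comparing $W$ with its subsets gives $|W\setminus W'|\ge(\nu+1)(\operatorname{rk}W-\operatorname{rk}W')$ for all $W'\subseteq W$. By Edmonds' base packing theorem [7], the latter condition holds for a matroid on $W$ if and only if it has $\nu+1$ pairwise disjoint bases. Let $W_0,\dots,W_\nu$ be such bases. They cannot all be non-convex, so $M_W\succeq0$.

Let $T_0$ be the set of $i\in U\setminus W$ for which $W\cup\{i\}$ is non-convex. If $T_0$ contained distinct elements $i_0,\dots,i_\nu$, then the sets $W_a\cup\{i_a\}$ would be $\nu+1$ disjoint non-convex sets. Hence $|T_0|\le\nu$.

Let $T_1=U\setminus(W\cup T_0)$ and $R=W\cup T_1$. For $i\in T_1$ we have $M_{W\cup\{i\}}\succeq0$, so the column $M_{W\{i\}}$ lies in the range of $M_W$. Taking the Schur complement shows that adding a large number to the diagonal entries indexed by $T_1$ makes $M_R$ positive semidefinite, of rank at most $\operatorname{rk}W+|T_1|$. As $n-|R|=2\rho+|T_0|$, Lemma 2 and (3) yield
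$$2e_2(f)\le4\rho+|T_0|+|U\setminus W|+\operatorname{rk}W\le4\rho+\nu+(\nu+1)\rho\le(\rho+1)(\nu+5).\qquad\square$$

**Theorem 2** *Every quadratic polynomial $f$ satisfies $e_\infty(f)\ge\sqrt{2e_2(f)}-3$.*

*Proof* This is trivial if $f$ is separable. Otherwise, Lemmas 5 and 4 give
$$\sqrt{2e_2(f)}\le\sqrt{(\rho+1)(\nu+5)}\le\tfrac12(\rho+\nu)+3\le e_\infty(f)+3.\qquad\square$$

## 3 Underestimators Built from Cantor Sets

We now show that Theorem 2 is tight up to the additive constant. Fix integers $m\ge2$ and $n\ge2m$, and define the linear forms
$$X_j(x):=\sum_{i=1}^n i^jx_i,\qquad j=0,\dots,m-1 .$$
For an integer $b\ge2$, let $Y_j:=X_j-bX_{j-1}$ for $j=1,\dots,m-1$. Throughout this section we consider
$$f(x):=b^{2m-2}\sum_{j=1}^{m-1}Y_j(x)^2-X_0(x)^2 . \tag{4}$$
We write $X=(X_0,\dots,X_{m-1})$, $Y=(Y_1,\dots,Y_{m-1})$, and
$$\kappa:=m+\frac nm-1 .$$

### 3.1 Lower Bounds

**Lemma 6** *For the form (4), we have $r\ge n-2m+1$, $\rho=m$, and $\nu\ge\lfloor n/m\rfloor-2$.*

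*Proof* We can write $Q=V^\top JV$, where $V$ is the $m\times n$ Vandermonde matrix of $X$ and $J$ is non-singular with one negative eigenvalue. Any $m$ columns of $V$ are linearly independent. Hence every $m\times m$ submatrix of $Q$ is non-singular, and $Q_I\not\succeq0$ whenever $|I|=m$. As $Q$ has rank $m$, we obtain $\rho=m$, and $M=Q_U$ holds without changing the diagonal. Since $|U|=n-2m$, the bound on $\nu$ follows.

Now suppose $Q_R+\operatorname{Diag}\delta\succeq0$, and let $R_-=\{i\in R:\delta_i\le0\}$. Then $Q_{R_-}\succeq0$, so $|R_-|\le m-1$. The space of all $v\in\mathbb R^R$ with $v_{R_-}=0$ and $X(v)=0$ has codimension at most $2m-1$. On this space, the quadratic form of $Q_R+\operatorname{Diag}\delta$ equals $\sum_i\delta_iv_i^2$ and is positive definite. Thus the kernel has dimension at most $2m-1$. □

### 3.2 A Global Underestimator with a Large Contact Set

The form (4) is negative only if $X(x)$ lies in a thin cone around the line spanned by $(1,b,\dots,b^{m-1})$. We construct a large set $K\subset\mathbb R$ such that $X(K^n)$ avoids this cone. Excluding linear patterns by restricting digits is a classical idea; see Behrend [2]. Self-similar sets with small sumsets are used in a related way in interference alignment [14].

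Let $\beta:=b^m$ and $D:=\lfloor b^{m-1}/(8n^m)\rfloor$, and define
$$K:=\Big\{\sum_{t\ge1}\beta^{-t}d_t \;:\; d_t\in\{-D,\dots,D\}\Big\}\subseteq[-1,1].$$
This set is compact and contains $0$.

**Lemma 7** *There is a constant $\lambda>0$ such that*
$$f(x)\ge-\lambda\sum_{i=1}^n\operatorname{dist}(x_i,K)^2\qquad\text{for all }x\in\mathbb R^n .$$

*Proof* For $d\in\{-D,\dots,D\}^n$, all $X_j(d)$ and $Y_j(d)$ are integers, and
$$|X_j(d)|\le n^mD\le\tfrac18b^{m-1},\qquad |Y_j(d)|\le\tfrac18(b+1)b^{m-1}\le\tfrac14\beta .$$
If $Y(d)=0$, then $X_{m-1}(d)=b^{m-1}X_0(d)$. This forces $X_0(d)=0$, and hence $X(d)=0$.

We claim that
$$|X_0(a)|\le\tfrac12b^{m-1}\|Y(a)\|\qquad\text{for all }a\in K^n. \tag{5}$$
Write $a=\sum_{t\ge1}\beta^{-t}d^{(t)}$ with $d^{(t)}\in\{-D,\dots,D\}^n$. If $X(d^{(t)})=0$ for all $t$, then both sides vanish. Otherwise, let $t$ be the first index with $X(d^{(t)})\ne0$. Then $|Y_j(d^{(t)})|\ge1$ for some $j$. Using $\sum_{s\ge1}\beta^{-s}\le2/\beta\le1$, we obtain
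$$|Y_j(a)|\ge\beta^{-t}\Big(1-\frac\beta4\cdot\frac2\beta\Big)=\tfrac12\beta^{-t},\qquad |X_0(a)|\le2\beta^{-t}\cdot\tfrac18b^{m-1},$$
which proves (5).

Let $\Lambda$ be a Lipschitz constant of the function $|X_0|-\frac12b^{m-1}\|Y\|$. By (5), every $x\in\mathbb R^n$ satisfies $|X_0(x)|\le\frac12b^{m-1}\|Y(x)\|+\Lambda\operatorname{dist}(x,K^n)$, and therefore
$$X_0(x)^2\le\tfrac12b^{2m-2}\|Y(x)\|^2+2\Lambda^2\operatorname{dist}(x,K^n)^2 .$$
As $\operatorname{dist}(x,K^n)^2=\sum_i\operatorname{dist}(x_i,K)^2$, the result follows with $\lambda=2\Lambda^2$. □

Define
$$G:=\{d\in\{-D,\dots,D\}^n : X(d)=0\},\qquad Z:=\Big\{\sum_{t\ge1}\beta^{-t}d^{(t)} : d^{(t)}\in G\Big\}.$$
Then $Z\subseteq K^n$ and $X$ vanishes on $Z$. So the underestimator of Lemma 7 agrees with $f$ on $Z$. We next show that few translates of $Z$ cover a fine grid, using the standard method of random translates [12].

**Lemma 8** *Let $\eta>0$, and let $b$ be sufficiently large in terms of $n$, $m$, and $\eta$. For every integer $\tau\ge1$, the grid $\Gamma:=\beta^{-\tau}\mathbb Z^n\cap[-1,1]^n$ is covered by at most $C\beta^{(\kappa+\eta)\tau}$ sets $y+Z$ with $y\in[-2,2]^n$, where $C$ does not depend on $\tau$.*

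*Proof* The map $X$ sends $\{0,\dots,D\}^n$ into $\{0,\dots,n^mD\}^m$. Take a largest fiber and subtract one of its elements from all its elements. This shows
$$|G|\ge\frac{(D+1)^n}{(n^mD+1)^m}\ge n^{-m^2}\Big(\frac{b^{m-1}}{8n^m}\Big)^{n-m}.$$
Put $\sigma:=\log|G|/\log\beta$. As $(n-m)(m-1)/m=n-\kappa$, we have $\sigma>n-\kappa-\eta$ for all large $b$.

Since $0\in G$ and $2D<\beta$, the sums $\sum_{t=1}^\tau\beta^{-t}d^{(t)}$ with $d^{(t)}\in G$ are $\beta^{\sigma\tau}$ distinct points of $Z\cap\Gamma$. Choose $y$ uniformly from $\beta^{-\tau}\mathbb Z^n\cap[-2,2]^n$. A given $x\in\Gamma$ then lies in $y+Z$ with probability at least $\pi:=5^{-n}\beta^{-(n-\sigma)\tau}$.

After $N$ independent choices, the expected number of uncovered points is at most $|\Gamma|e^{-\pi N}$. This is less than one for some $N\le C\tau\beta^{(n-\sigma)\tau}$. The result follows because $n-\sigma<\kappa+\eta$. □

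The set $Z$ is self-similar, with $|G|$ disjoint parts of ratio $1/\beta$, so its Hausdorff dimension is $\sigma>n-\kappa-\eta$. In contrast, let $g$ be a separable underestimator of class $C^2$. At every interior contact point, $\nabla(f-g)$ vanishes and the Hessian of $f-g$ is positive semidefinite, so that its rank is at least $r$. By the implicit function theorem and Lemma 6, these points form a set of dimension at most $2m-1$.

### 3.3 Polynomial Underestimators

We now replace the squared distance in Lemma 7 by a polynomial, without losing global validity.

**Lemma 9** *For every $k\ge2$ there is a univariate polynomial $p$ of degree at most $k$ such that*
$$p(t)\ge\operatorname{dist}(t,K)^2\ \text{ on }\mathbb R,\qquad p(t)\le4\operatorname{dist}(t,K)^2+Ck^{-2}\ \text{ on }[-3,3].$$

*Proof* For $k<8$, take $p(t)=t^2$. Otherwise let $\ell=\lfloor k/4\rfloor\ge2$. On each bounded component $(a,a')$ of $\mathbb R\setminus K$, define
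$$\varphi(t)=\frac{4(t-a)^2(a'-t)^2}{(a'-a)^2},$$
and put $\varphi(t)=\operatorname{dist}(t,K)^2$ elsewhere. Then $\operatorname{dist}(t,K)^2\le\varphi(t)\le4\operatorname{dist}(t,K)^2$. Moreover, $\varphi'=0$ on $K$, and on the closure of each component of $\mathbb R\setminus K$ the function $\varphi$ is a polynomial with $|\varphi''|\le8$. Hence $\varphi'$ is Lipschitz continuous with constant $8$.

By Jackson's theorem [6], a function with Lipschitz continuous derivative is approximated on a compact interval within $O(\ell^{-2})$ by polynomials of degree $\ell$. So there is a polynomial $q$ of degree at most $\ell$ with $|q-\varphi|\le C\ell^{-2}$ on $[-4,4]$.

Chebyshev's growth estimate [6] gives $|q(t)|\le(|t|/2)^\ell\max_{[-4,4]}|q|$ for $|t|\ge4$. For these $t$ we also have $\varphi(t)\le t^2\le4(|t|/2)^\ell$ and $(t/3)^{4\ell}\ge(3/2)^\ell(|t|/2)^\ell$. Since $\ell^{-2}(3/2)^\ell$ is bounded away from zero, the polynomial
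$$p(t):=q(t)+C'\ell^{-2}\big(1+(t/3)^{4\ell}\big)$$
satisfies $p\ge\varphi$ on $\mathbb R$ for a sufficiently large constant $C'$. On $[-3,3]$ we have $p\le\varphi+C\ell^{-2}$. □

We can now prove our main result.

**Theorem 3** *Let $m\ge2$, $n\ge2m$, and $\eta>0$, and let $b$ be sufficiently large. Then the form (4) has the following properties, with constants independent of $k$ and $\varepsilon$.*

*(i) For all finite $k\ge2$ and $\varepsilon\in(0,1]$, we have $N_k(f,\varepsilon)\ge c\,(k^2\varepsilon)^{-(n-2m+1)/2}$.*

*(ii) For every finite $k\ge2$, there are at most $Ck^{\kappa+\eta}$ separable polynomials of degree at most $k$ that underestimate $f$ on $\mathbb R^n$ and whose maximum is at least $f-Ck^{-2}$ on $[-1,1]^n$.*

*(iii) We have $\frac12(\lfloor\kappa\rfloor-1)\le e_\infty(f)\le\frac12(\kappa+\eta)$.*

*Proof* Part (i) follows from Theorem 1 and Lemma 6, being trivial for $k^2\varepsilon>1$.

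For (ii), take $p$ from Lemma 9 and let $F(x):=f(x)+\lambda\sum_ip(x_i)$. By Lemma 7, $F\ge0$ on $\mathbb R^n$. For $z\in Z$ we have $f(x)=f(x-z)\le C\|x-z\|^2$ and $z\in K^n$. Hence
$$F(x)\le C\big(\operatorname{dist}(x,Z)^2+k^{-2}\big)\qquad\text{for }x\in[-3,3]^n. \tag{6}$$
Let $\tau$ be minimal with $\beta^\tau\ge k$. For each of the at most $Ck^{\kappa+\eta}$ vectors $y$ given by Lemma 8, define
$$g^y(x):=f(x)-F(x-y).$$
As $f(x)-f(x-y)$ is affine in $x$, this is a global separable underestimator of degree at most $k$. Every $x\in[-1,1]^n$ lies within distance $\sqrt n/k$ of $\Gamma$, and hence of one of the sets $y+Z$. By (6), this $y$ satisfies $f(x)-g^y(x)\le Ck^{-2}$.

The upper bound in (iii) follows from (ii) with $k$ of order $\varepsilon^{-1/2}$. The lower bound follows from Lemmas 4 and 6. □

A gap already appears for $m=2$ and $n=9$, where $f$ is a product of two linear forms. In this case $e_k(f)\ge3$ for all finite $k$, while $e_\infty(f)<2.8$ for large $b$. Choosing $n=m^2$ and $\eta=1$, so that $\kappa+\eta=2m$, gives the following.

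**Corollary 1** *For every $m\ge2$ there is a quadratic form $f$ in $m^2$ variables, with integer coefficients, such that $e_k(f)\ge\frac12(m-1)^2$ for all finite $k\ge2$, while $O(\varepsilon^{-m})$ global separable underestimators of degree $O(\varepsilon^{-1/2})$ achieve the error $\varepsilon$. It satisfies $m-1\le e_\infty(f)\le m$ and*
$$\sqrt{2e_2(f)}-3\le e_\infty(f)\le\sqrt{2e_2(f)}+1 .$$

For large $m$, the saving persists if we count coefficients instead of pieces, as the whole cover has only $O(\varepsilon^{-m-1/2})$ of them. The degree is then also close to the smallest possible one: by Theorem 3(i), any cover with $O(\varepsilon^{-m})$ pieces requires $k\ge c\,\varepsilon^{-1/2+m/(m-1)^2}$.

### 3.4 Exact Covers over Integer Variables

For integer variables, it suffices that an underestimator is valid at integer points, as in [3, Sect. 2.5], and we can ask for zero error. For an integer $L\ge1$, consider pieces $(g,[l,u])$ with $[l,u]\subseteq[-L,L]^n$ and $g\le f$ on $[l,u]\cap\mathbb Z^n$. Let $N_k^{\mathbb Z}(f,L)$ be the least number of such pieces of degree $k$ for which the sets $\{x\in[l,u]:g(x)=f(x)\}$ cover $\{-L,\dots,L\}^n$.

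**Theorem 4** *Under the assumptions of Theorem 3, the form (4) satisfies*
$$N_k^{\mathbb Z}(f,L)\ge c\,k^{-n}L^{n-2m+1}\qquad\text{and}\qquad N_{2L}^{\mathbb Z}(f,L)\le CL^{\kappa+\eta}$$
*for all finite $k\ge2$ and all $L\ge1$, with constants independent of $k$ and $L$.*

*Proof* For the upper bound, let $F_0(x)=f(x)+\lambda\sum_i\operatorname{dist}(x_i,K)^2$. This function is non-negative and vanishes on $Z$. Let $\tau\ge1$ be minimal with $\beta^\tau\ge L$. For each vector $y$ of Lemma 8, the function
$$f(x)-\beta^{2\tau}F_0(\beta^{-\tau}x-y)$$
is a separable underestimator of $f$. For $x\in\{-L,\dots,L\}^n$ we have $\beta^{-\tau}x\in\Gamma$, so one of these functions equals $f$ at $x$. Interpolating their univariate terms on $\{-L,\dots,L\}$ gives pieces of degree $2L$.

For the lower bound, choose for every $I\subseteq[n]$ with $|I|=m$ a vector $z^I\in\mathbb Z^I$ with $f(z^I)<0$, which exists by the proof of Lemma 6. Choose $\theta,h>0$ such that $f(z^I)+\theta\|z^I\|^2<0$ and $\|z^I\|\le h$ for all $I$. Given a piece of degree $k$, put $F=f-g$ and $\delta_i=-\frac12g_i''$. Divide $[l,u]$ into at most $k^n$ boxes, called cells, such that on each cell every index $i$ is either *low*, with $\delta_i\le\theta$ throughout, or *high*, with $\delta_i\ge\theta$ throughout. We count the integer zeros of $F$ in one cell.

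At such a zero $x$, fewer than $m$ low coordinates have distance more than $h$ from both ends of their intervals. Indeed, a set $I$ of $m$ such coordinates would give $F(x+z^I)+F(x-z^I)<0$, with both points in the cell. The vector of low coordinates of a zero therefore takes at most $CL^{m-1}$ values. The vector $X(x)$ takes at most $CL^m$ values.

Suppose that two distinct zeros agree in their low coordinates, in the value of $X$, and in the parity of all coordinates. Then $F$ is strictly convex on the segment between them. It is thus negative at their midpoint, which is an integer point of the cell, a contradiction.

Hence a piece covers at most $Ck^nL^{2m-1}$ of the $(2L+1)^n$ points, and the result follows. □

Table 1 summarizes the bounds for $n=m^2$.

| | any fixed degree | growing degree |
|---|---|---|
| error $\varepsilon$ on $[-1,1]^n$ | $\Omega\big(\varepsilon^{-(\sqrt n-1)^2/2}\big)$ | $O\big(\varepsilon^{-\sqrt n}\big)$, with degree $O(\varepsilon^{-1/2})$ |
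| exact on $\{-L,\dots,L\}^n$ | $\Omega\big(L^{(\sqrt n-1)^2}\big)$ | $O\big(L^{2\sqrt n}\big)$, with degree $2L$ |

Table 1: Number of separable underestimators needed for the form (4) with $n=m^2$ and $b$ large.

## 4 Conclusions and Future Directions

We have determined, up to an additive constant in the exponent, the largest saving that separable underestimators of unrestricted degree can achieve for a quadratic polynomial. A fixed degree reduces the exponent $e_2$ by a factor of at most two. A growing degree can reduce it to $\sqrt{2e_2}+O(1)$, and never further.

The results are asymptotic. The constants in our construction are large, and we do not claim a practical speed-up. The forms (4) are also special. For a generic matrix $Q$ we have $\rho=\lfloor n/2\rfloor$, and Lemma 2 always gives $e_2\le(n-1)/2$, so that Lemma 4 limits the gain to a factor of two.

We do not know whether $e_\infty<e_2$ can hold on an open set of quadratic forms, or whether $e_k=e_2$ for all quadratic forms and all finite $k\ge2$. A further question concerns polynomials of higher degree. Their Hessians vary from point to point, so the arithmetic structure used in Section 3 is no longer available in general. It would be interesting to know whether a square root law relates $e_\infty$ and $\lim_{k\to\infty}e_k$ in that case as well.
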